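# Regret Rates of Online Chance Constrained Resource Allocation: A Gap between $n^{1/4}$ and $n^{1/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which regret rates occur in the online resource allocation problem (RAP) with Gaussian chance constraints when the $n$ requests are drawn from finitely many types. Without uncertain consumption, the optimal regret of every such instance is bounded. We show that the safety margin changes the answer. First, we give a criterion, stated in terms of one linear program, that divides all instances into two classes. The optimal regret is $\Theta(\sqrt n)$ in one class and $O(n^{1/4})$ in the other. The latter bound improves to $O(1)$ if no resource has both certain and uncertain consumers. One algorithm attains these bounds without knowing the arrival probabilities, and it satisfies the chance constraints on every sample path. Next, for every rational $\alpha\in(0,1/4]$, we construct a fixed instance whose optimal regret is $\Theta(n^\alpha)$. The closure of the set of regret exponents is therefore $[0,1/4]\cup\{1/2\}$.

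## 1. Introduction

In the online RAP, requests arrive in sequence, and each must at once be assigned to a resource consumption scheme or rejected. Chen et al. [1, 2] let the consumption be Gaussian and require each capacity to be respected with a prescribed probability. This adds to each constraint a safety margin proportional to the square root of the accumulated variance. For bounded i.i.d. input, they obtain $O(\sqrt n)$ regret and $O(\sqrt n)$ constraint violation. The margin is itself of order $\sqrt n$, so these bounds do not reveal what the chance constraints cost an online algorithm.

That cost can be isolated by taking finitely many request types. The deterministic RAP then has bounded regret on every instance [3, 4, 5], even with unknown arrival probabilities [6, 7]. Bounded regret extends to nonlinear objectives whose optimal solutions depend on the arrival counts in a Lipschitz way [8], and to overbooking a single resource with a penalty for overflow [9]. Ranges of polynomial rates are known for continuous distributions, where the exponent is inherited from the shape of the distribution [10, 11]. With finitely many types, $\Omega(\sqrt n)$ lower bounds arise from probabilities that vary with $n$ [3] or from replenished inventory [12].

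A square-root margin differs from these models in two ways. Pooling variance on one resource is cheaper than dividing it, an effect studied for bin packing in [13]. Also, changing the margin by $\sqrt n$ takes order $n$ decisions, so it must be planned before the demand fluctuations are known. This paper determines the consequences. Our contributions are the following.

1. We define *dominant plans* of the fluid linear program and prove that the optimal regret is $\Theta(\sqrt n)$ exactly when none exists. This already happens with two resources and three types.
2. We give an always feasible algorithm whose regret is $O(n^{1/4})$ whenever a dominant plan exists, and $O(1)$ if in addition no resource mixes certain and uncertain consumption. Thus no exponent lies strictly between $1/4$ and $1/2$.
3. We show that every rational number in $(0,1/4]$ is the exact regret exponent of an instance whose data do not depend on $n$.

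All proofs are in the appendices.

## 2. Model Description

This section formulates the deterministic and chance constrained problems in terms of counts. It then describes the offline optimum through a linear relaxation. Throughout, $|\cdot|$ is the Euclidean norm, and $C,\kappa,\delta$ are positive constants that depend only on the instance.

### 2.1 Deterministic Problem

There are $m$ resources with capacities $b=nd$. The request types $i_1,\dots,i_n$ are i.i.d. on a finite set, with probabilities $\lambda_i>0$. Let $N_t$ be the vector of type counts after $t$ requests, and let $N=N_n$.

An *option* is a pair $(i,l)$, where $l\in\{1,\dots,k\}$ is a scheme or $l=0$ denotes rejection. Let $x$ count the uses of each option, and put $(Tx)_i=\sum_l x_{il}$. The revenue vector is $c$, and the matrix $\bar A$ of mean consumptions has rows $\bar a_j^\top$. Rejection earns and consumes nothing. The linear relaxation of the deterministic RAP is

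$$L(N,b)=\max\{c^\top x:\ Tx=N,\ \bar Ax\le b,\ x\ge0\}.\tag{1}$$

### 2.2 CCP Problem

As in [1], consumptions are Gaussian and independent across requests. A request reveals their means and variances, but not their values. Resource $j$ must suffice with probability at least $\eta_j>1/2$.

Let $v_j$ list the variances of the options on resource $j$, multiplied by $\Phi^{-1}(\eta_j)^2$, where $\Phi$ is the standard normal distribution function. The chance constrained programming (CCP) problem of [1] becomes

$$\hat R_n=\max\{c^\top x:\ Tx=N,\ g(x)\le b,\ x\ge 0\text{ integral}\},\tag{2}$$

where

$$g(x)=\bar Ax+s(x),\qquad s_j(x)=\sqrt{v_j^\top x}.$$

**Assumption 1.** The data $\lambda,c,\bar A,v_j,d$ do not depend on $n$. Moreover, $c\ge0$, $\bar A\ge0$ and $d>0$, and a consumption with mean zero has variance zero.

A policy is *feasible* if its final counts $x$ always satisfy $g(x)\le b$. Its regret is $\mathbb E[\hat R_n-c^\top x]$. Let $\mathrm{Reg}_n$ be the infimum of the regret over all feasible online policies, which may be randomized and may know $\lambda$.

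An instance is *unmixed* if, for each $j$, either $v_j=0$ or $v_j$ has the same support as $\bar a_j$. Put

$$\omega_n=1\ \text{ for unmixed instances},\qquad \omega_n=n^{1/4}\ \text{ otherwise}.$$

### 2.3 Relaxed Linear Problem

Let $L_0=L(\lambda,d)$, and let $F$ be the set of optimal solutions of this fluid problem. We call its elements *plans*. For a price vector $p\ge 0$, put $u_i(p)=\max_l(c-\bar A^\top p)_{il}$. The optimal prices form the compact set

$$D=\arg\min_{p\ge0}\{u(p)^\top\lambda+p^\top d\}.$$

For $y\in F$ and $\xi\in\Xi=\{\xi:\mathbf 1^\top\xi=0\}$, define

$$H(\xi,y)=\min_{p\in D}\{u(p)^\top\xi-p^\top s(y)\},\qquad H^*(\xi)=\max_{y\in F}H(\xi,y).\tag{3}$$

**Proposition 1.** *Let $\xi=(N-n\lambda)/\sqrt n$. If $1+|\xi|\le\delta\sqrt n$, then*

$$\big|\hat R_n-nL_0-\sqrt n\,H^*(\xi)\big|\le C\omega_n(1+|\xi|).$$

The offline solution thus chooses its plan after seeing the fluctuation $\xi$. An online policy has to choose before.

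**Definition 1.** A plan $y\in F$ is *dominant* if $H(\xi,y)=H^*(\xi)$ for every $\xi\in\Xi$.

A dominant plan exists if $F$ is a single point or if all variances vanish. It also exists if $D=\{p\}$, by minimizing $p^\top s(y)$, and if $m=1$, by minimizing $s_1(y)$. Since $L(\lambda,\cdot)$ is piecewise linear, $D$ is a single point for all $d$ outside finitely many hyperplanes.

## 3. Solution Algorithms

We first give a rule that follows a forecast of the final counts while staying feasible. We then construct the forecasts.

### 3.1 Tracking Algorithm

> **Algorithm 1: Tracking with a feasibility filter**
>
> Set $X_0=0$. For $t=1,\dots,n$:
> 1. Observe $i_t$ and compute a forecast $\phi_t$ of the final counts.
> 2. Choose $l_t\in\arg\max_l(\phi_t-X_{t-1})_{i_tl}$. Obtain $X_t$ by adding one to coordinate $(i_t,l_t)$ of $X_{t-1}$.
> 3. Execute $(i_t,l_t)$ if the executed counts then still satisfy $g\le b$. Otherwise reject the request.

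Note that $X_t$ counts proposals, whether or not they are executed.

**Lemma 1.** *Applied to any sequence of proposals with counts $x$, step 3 gives a feasible solution and loses at most $C(1+|(g(x)-b)^+|)$ in revenue.*

The next lemma is a form of the compensated coupling argument of [5, 8]. We apply it to a prescribed target, which need not be an optimal solution.

**Lemma 2.** *There is $\delta_0>0$ with the following property. Let $\phi\ge0$ be a random vector with $T\phi=N$, and suppose that*

$$\sum_{t=1}^n\mathbb P\big(|\phi_t-\phi|>\delta_0(n-t)\big)=O(1).\tag{4}$$

*Then the expected revenue of Algorithm 1 is at least $\mathbb E\,c^\top\phi-C\,\mathbb E|(g(\phi)-b)^+|-O(1)$.*

### 3.2 Forecasts for Online CCP

Let $y^*=y^*(\lambda)$ be the lexicographically least dominant plan. If there is none, let it be the lexicographically least plan. This function can be discontinuous, but it can still be estimated at the usual rate.

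**Lemma 3.** *There are probability vectors $\hat y_t$, computed from $N_t$ without knowledge of $\lambda$, such that $\mathbb E|\hat y_t-y^*|\le C/\sqrt t$. For each $\varepsilon>0$, they also satisfy $\mathbb P(|\hat y_t-y^*|>\varepsilon)\le C_\varepsilon e^{-\kappa\sqrt t}$.*

Let $\Pi(w;N,b)$ be the Euclidean projection of $w$ onto the set of optimal solutions of (1). With $\hat y=\hat y_{\lfloor n/2\rfloor}$, use the forecasts

$$\phi_t=\begin{cases}n\hat y_t,&t\le n/2,\\[2pt] \Pi\big(n\hat y;\ \tfrac nt N_t,\ (nd-s(n\hat y))^+\big),&t>n/2.\end{cases}\tag{5}$$

In the second half, the algorithm reserves the margin of the estimated plan. Among the optimal ways to use the remaining capacity, it takes the one nearest to that plan. The reserved margin therefore stays accurate.

**Theorem 1.** *Under Assumption 1, Algorithm 1 with the forecasts (5) is feasible. Its regret is $O(\omega_n)$ if a dominant plan exists, and $O(\sqrt n)$ in all cases.*

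Feasibility means that the probability deviation measured in [1] is zero for every $n$. When all variances vanish, Theorem 1 recovers the bounded regret of [5, 6, 7].

## 4. Hard Instances

This section gives the lower bounds. By Lemma 1, they also apply to the criterion of [1]: whenever $\mathrm{Reg}_n\to\infty$, every online policy has expected regret or expected violation $\Omega(\mathrm{Reg}_n)$.

### 4.1 Instances without a Dominant Plan

**Theorem 2.** *Under Assumption 1, if no plan is dominant, then $\mathrm{Reg}_n=\Theta(\sqrt n)$.*

For an example, take $d=(2/3,2/3)$, $\Phi^{-1}(\eta_j)=1$, and three equally likely types.

| Type | Revenue | Mean | Variance |
|---|---|---|---|
| 1 | 1 | $(1,0)$ | $(1,0)$ |
| 2 | 1 | $(0,1)$ | $(0,1)$ |
| 3 | 3 | $(1,1)$ | $(2,1)$ or $(1,2)$, by scheme |

Every plan accepts all requests, and $D=[0,1]^2$. For $\xi=(2,-2,0)$ we have $H(\xi,y)=-2-s_1(y)$, which is maximized only by always using the second scheme. For $\xi=(-2,2,0)$, only the first scheme is optimal. Hence $\mathrm{Reg}_n=\Theta(\sqrt n)$, although the same instance without variances has bounded regret.

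### 4.2 Instances with a Prescribed Exponent

Theorems 1 and 2 leave only the rates $O(1)$ and $\Theta(\sqrt n)$ for unmixed instances. Mixed instances have many more.

**Theorem 3.** *For every rational $\alpha\in(0,1/4]$ and any confidence levels above $1/2$, there is an instance satisfying Assumption 1 with $\mathrm{Reg}_n=\Theta(n^\alpha)$.*

We describe the instance for $\alpha<1/4$. The simpler case $\alpha=1/4$ is treated at the end of Appendix D.

**Parameters.** Write $\frac12-2\alpha=P/(2^aQ)$ with $Q$ odd. Choose $q\ge1$ such that $Q$ divides $2^{q+1}-1$ and $2^{-q-1}<\frac12-2\alpha$. Put $J=2q+1+\max(a,q+1)$ and

$$\beta_0=0,\qquad \beta_i=2^{-i}\quad(1\le i\le q),\qquad \beta_i=\frac{2^{2q+1-i}}{2^{q+1}-1}\quad(q<i\le J).$$

Then $r=(\frac12-2\alpha-2^{-q-1})/\beta_J$ is a positive integer. Set

$$\epsilon=\frac{2^{-r-3}}{J+5},\qquad \nu=\epsilon n,\qquad U=\sqrt\nu,\qquad W=U^{1-\beta_J},\qquad \ell=U^{(1-\beta_q)/2}.$$

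These choices give

$$\ell\,(W/U)^r=U^{2\alpha},\qquad W/\ell^2\to\infty,\qquad W\ge U^{2/3}\ \text{ for }U\ge1.\tag{6}$$

**Types and schemes.** A type is a uniformly random $\zeta\in\{\pm1\}^{r+1}$. Let $S_0,\dots,S_r$ be the coordinate sums over all $n$ requests, and put $\|S\|=\max_{1\le i\le r}|S_i|$.

Every request can use an idle scheme or a scheme that increments one *counter*. The main counters are $\sigma,h_0,h,\rho_1,\rho_2,w_0,\dots,w_J$. Incrementing one of the first five earns $35$, and every other scheme earns $36$. With $R$ rejections, the revenue is $36(n-R)-\Gamma$, where

$$\Gamma=\sigma+h_0+h+\rho_1+\rho_2 .$$

**Rows.** A *split* $[f,f';f'']$ introduces two new counters $z,z'$ and the three inequalities

$$\sqrt z\le f,\qquad \sqrt{z'}\le f',\qquad f''\le z+z'.$$

It asks that variance $f''$ be divided between two resources with headroom $f$ and $f'$. We impose the following inequalities, called *rows*.

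- **(a)** $\pm S_0\le h_0$; $\ \pm S_i\le h$ for $1\le i\le r$; and $[\sigma,0;\nu]$.
- **(b)** $[w_0+h_0-S_0,\ w_0+h_0+S_0;\ \nu]$.
- **(c)** $[w_1,0;w_0]$ and $[w_{q+1},0;\ w_q+w_{2q+1}]$.
- **(d)** $[w_{i+1},\ \sigma-w_i;\ \nu]$ for $0<i<J$, $i\ne q$.
- **(e)** $[\rho_1,\rho_2;\sigma]$, $\ [\rho_1,0;\ w_J-h]$ and $[\rho_2,0;\ w_q]$.

**Resources.** Each row has the form $G\le0$, where $G=f$ or $G=f+\sqrt z$. Here $f$ is a linear form in the counters, $\nu$, and at most one $S_i$, with coefficients in $\{0,\pm1\}$.

Create one resource for each row. Let $f_\nu$, $f_S$ and $f_o$ be the coefficients of $\nu$, $S_i$ and a counter $o$. The capacity rate is $3-\epsilon f_\nu$. The scheme of counter $o$ has mean consumption $3+f_o+f_S\zeta_i\ge1$, and the idle scheme has mean consumption $3+f_S\zeta_i$. The scaled variance is $1$ for the scheme of $z$ if $\sqrt z$ occurs in the row, and is $0$ otherwise. Assumption 1 holds, and

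$$|g_j-b_j-(G_j-3R)|\le R.\tag{7}$$

Split (b) forces an early guess of the sign of $S_0$, and a wrong guess makes $w_0$ of order $U$. The splits (c) take square roots, and the splits (d) take geometric means with $U$. The feedback in (c) produces the odd denominator in $\beta_J$. A similar tower is the classical way to represent rational powers by second-order cones [14]. Finally, (e) turns a wrong guess into a loss of order $\ell$, but only when $\|S\|=O(W)$. By (6), the expected loss has order $n^\alpha$.

## 5. Conclusion

With finitely many types, the optimal regret of the chance constrained RAP is $\Theta(\sqrt n)$ without a dominant plan and $O(n^{1/4})$ with one. Unmixed instances with a dominant plan have bounded regret, while mixed instances realize every rational exponent up to $1/4$. Hence the values of $\limsup_n\log(1+\mathrm{Reg}_n)/\log n$ have closure $[0,1/4]\cup\{1/2\}$.

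The constants depend on the instance, and we do not claim that $y^*$ can be computed efficiently. The number of resources in Theorem 3 depends on $\alpha$, and its upper bound uses forecasts tailored to the instance. We do not know whether irrational exponents occur.

## Appendix A. Proofs of Lemmas 1–3

**Proof of Lemma 1.** The function $g$ is monotone, so the proposed counts use at least as much of every resource as the executed counts. Suppose that resource $j$ blocks a proposal. The proposal then changes $g_j$, so by Assumption 1 its mean consumption of $j$ is at least the smallest positive entry $a_{\min}$ of $\bar A$.

After this proposal, the value of $g_j$ on the proposed counts exceeds $b_j$. Every later proposal blocked by $j$ raises that value by at least $a_{\min}$. So $j$ blocks at most $1+(g_j(x)-b_j)^+/a_{\min}$ proposals. ∎

**Proof of Lemma 2.** Put $\delta_0=\min_i\lambda_i/(8(k+1))$. Call round $t$ *good* if all of the following hold:

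- $2\delta_0(n-t)\ge1$;
- $|\phi_t-\phi|\le\delta_0(n-t)$;
- every type $i$ arrives at least $\lambda_i(n-t)/2$ times after round $t$.

By (4) and Hoeffding's inequality, the expected number $B$ of other rounds is $O(1)$.

In a good round, $\sum_l(\phi-X_{t-1})_{i_tl}$ is the number of remaining requests of type $i_t$. So one of its $k+1$ terms is at least $4\delta_0(n-t)$. The choice of $l_t$ then gives

$$(\phi-X_{t-1})_{i_tl_t}\ge2\delta_0(n-t)\ge1 .$$

Thus a coordinate incremented in a good round does not exceed its target afterwards. It follows that $\|(X_n-\phi)^+\|_1$ is at most the number of rounds that are not good. Both $X_n$ and $\phi$ sum to $n$, so $\mathbb E\|X_n-\phi\|_1\le 2B=O(1)$.

Finally, $g_j(X_n)\le g_j(\phi)+C(1+|X_n-\phi|)$. Lemma 1 completes the proof. ∎

**Proof of Lemma 3.** By the Tarski–Seidenberg theorem, $y^*(\cdot)$ is semialgebraic on the open simplex. We use the stratification theorem [17, §4]. It partitions the domain of a semialgebraic map into finitely many $C^1$ submanifolds, called strata, on each of which the map is $C^1$. A stratum that meets the closure of another stratum has smaller dimension than that stratum.

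In the manner of Hodges' estimator, choose a stratum of least dimension among those within distance $t^{-1/4}$ of $N_t/t$. In it, choose a point $\tilde\lambda_t$ whose distance to $N_t/t$ is within $1/t$ of the infimum. Set $\hat y_t=y^*(\tilde\lambda_t)$.

Let $\mathcal S$ be the stratum containing $\lambda$. All other strata of dimension at most $\dim\mathcal S$ are at positive distance from $\lambda$. So for large $t$, on the event $|N_t/t-\lambda|\le t^{-1/4}$, the chosen stratum is $\mathcal S$. Since $y^*$ is locally Lipschitz on $\mathcal S$, on this event

$$|\hat y_t-y^*|\le C\big(|N_t/t-\lambda|+1/t\big).$$

The event fails with probability at most $Ce^{-\kappa\sqrt t}$, and $\mathbb E|N_t/t-\lambda|\le t^{-1/2}$. Both claims follow. ∎

## Appendix B. Proofs of Proposition 1 and Theorem 1

We use four facts.

**(F1)** The value $L(N,b)$ is the minimum of $u(p)^\top N+p^\top b$ over finitely many dual vertices. Hence $L$ is Lipschitz. Vertices that are not optimal at $(\lambda,d)$ stay nonoptimal nearby. So when $(|\Delta|+|\Delta'|)/n$ is sufficiently small,

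$$L(n\lambda+\Delta,\ nd-\Delta')=nL_0+\min_{p\in D}\{u(p)^\top\Delta-p^\top\Delta'\}.$$

**(F2)** For a fixed matrix $M$, the projection of $w$ onto $\{x:Mx\le h\}$ is Lipschitz in $(w,h)$ over all $h$ for which this set is nonempty [16]. Together with (F1), this shows that $\Pi$ is Lipschitz in $(w,N,b)$ for $N,b\ge0$.

**(F3)** The distance from a point to a nonempty polyhedron $\{x:Mx\le h\}$ is at most a constant depending on $M$ times the violation of its inequalities [15]. Let $y(x)$ be the projection of $x/n$ onto $F$. Then every feasible $x$ in (2) satisfies

$$|x-ny(x)|\le C\big(\sqrt n|\xi|+(nL_0-c^\top x)^+\big).$$

**(F4)** If $y\in F$, $x\ge0$ and $\bar a_j^\top y\ge d_j/2$, then

$$|s_j(x)-s_j(ny)|\le C\omega_n\big(1+|x-ny|/\sqrt n\big).$$

In general, the left side is at most $C\sqrt{|x-ny|}$, which gives the bound with $\omega_n=n^{1/4}$. In the unmixed case, either $s_j=0$ or $v_j^\top y\ge\kappa$. In the latter case the left side is at most $|v_j^\top(x-ny)|/s_j(ny)\le C|x-ny|/\sqrt n$. By complementary slackness, (F4) applies to every $j$ such that $p_j>0$ for some $p\in D$.

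**An upper estimate.** For feasible $x$ and $p\in D$, we have $c^\top x\le u(p)^\top N+p^\top(nd-s(x))$. Apply (F4) with $y=y(x)$, minimize over $p$, and use (F3). This gives

$$c^\top x\le nL_0+\sqrt n\,H(\xi,y(x))+C\omega_n\Big(1+|\xi|+\frac{(nL_0-c^\top x)^+}{\sqrt n}\Big).\tag{8}$$

**A lower estimate.** Let $y\in F$, let $\hat y$ be a probability vector on the options, and put

$$\phi=\Pi\big(n\hat y;\ N,\ (nd-s(n\hat y))^+\big),\qquad \Lambda=1+|\xi|+\sqrt n|\hat y-y|.$$

Since $\Pi(ny;n\lambda,nd)=ny$, fact (F2) gives

$$|\phi-ny|\le C\sqrt n\,\Lambda.\tag{9}$$

If $\Lambda\le\delta\sqrt n$ with $\delta$ small enough, then

$$c^\top\phi\ge nL_0+\sqrt n\,H(\xi,y)-C\omega_n\Lambda,\qquad |(g(\phi)-b)^+|\le C\omega_n\Lambda.\tag{10}$$

Indeed, $n$ is then large enough for the positive part in $\phi$ to be inactive. The first inequality follows from (F1) and from (F4) with $x=n\hat y$.

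For the second, suppose first that $\bar a_j^\top y\ge d_j/2$. Then $g_j(\phi)-b_j\le s_j(\phi)-s_j(n\hat y)$, and we apply (F4) twice, using (9). Otherwise (9) gives $g_j(\phi)\le nd_j/2+C\sqrt n\Lambda\le nd_j$.

**Proof of Proposition 1.** Take $\hat y=y$ to be a maximizer of $H(\xi,\cdot)$. Round the acceptance counts of $\phi$ down and reject the remainder. This loses $O(1)$ and does not increase $g$. Lemma 1 and (10) now give the lower bound on $\hat R_n$.

In particular, $nL_0-\hat R_n\le C\sqrt n(1+|\xi|)$. Applying (8) to an optimal $x$ gives the upper bound. ∎

**Proof of Theorem 1.** Take $y=y^*$ and $\hat y=\hat y_{\lfloor n/2\rfloor}$, so that $\phi=\phi_n$. By Lemma 3 and Hoeffding's inequality, $\mathbb E\Lambda=O(1)$, and $\mathbb P(\Lambda>\varepsilon\sqrt n)=O(1/n)$ for every fixed $\varepsilon>0$.

We check (4). For $t\le n/2$, inequality (9) gives $|\phi_t-\phi|\le n|\hat y_t-y^*|+C\sqrt n\Lambda$. By Lemma 3, these rounds contribute $O(1)$ to (4). For $t>n/2$, fact (F2) gives

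$$|\phi_t-\phi|\le C(n-t)|N_t/t-\lambda|+C|N-N_t-(n-t)\lambda|.$$

The corresponding term of (4) is at most $Ce^{-\kappa t}+Ce^{-\kappa(n-t)}$. Hence (4) holds.

Revenues and violations are always $O(n)$, so the event $\Lambda>\delta\sqrt n$ contributes $O(1)$. Lemma 2, inequality (10) and Proposition 1 bound the regret by

$$\sqrt n\;\mathbb E\big[H^*(\xi)-H(\xi,y^*)\big]+O(\omega_n).$$

The integrand is zero if $y^*$ is dominant, and it is bounded in every case. ∎

## Appendix C. Proof of Theorem 2

The upper bound is part of Theorem 1. For the lower bound, note that $H^*(\xi)-H(\xi,y)$ is continuous, and that for each $y\in F$ it is positive at some $\xi$. By compactness of $F$, there are $\rho\in(0,1/2)$ and a finite set $Z\subset\Xi$ with the following property. To each $y\in F$ corresponds $\xi_y\in Z$ such that, for $\xi\in\Xi$ and $y'\in F$,

$$|\xi-\xi_y|\le\rho,\quad |y'-y|\le\rho\quad\Longrightarrow\quad H^*(\xi)-H(\xi,y')\ge\rho.\tag{11}$$

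Fix a feasible policy with final counts $x$. Let $x'$ be its counts at time $t_0=n-\lfloor\rho n\rfloor$, and put $y=y(x')$. Projection is nonexpansive, so $|y(x)-y|\le\rho$.

By Chebyshev's inequality, $|N_{t_0}-t_0\lambda|\le2\sqrt n$ with probability at least $3/4$. Condition on such a history, which determines $y$. The vector

$$\big(N-N_{t_0}-(n-t_0)\lambda\big)/\sqrt n$$

is independent of the history and converges to a Gaussian vector with full support on $\Xi$. For large $n$, it lies in any given ball of radius $\rho$ with probability bounded below, uniformly over centers in a bounded subset of $\Xi$. The uniformity follows by taking a finite $\rho/2$-net of the centers. Therefore $\mathbb P(|\xi-\xi_y|\le\rho)\ge\kappa$.

On this event $\xi$ is bounded. Put $\Delta=\hat R_n-c^\top x$. Proposition 1, (8) and (11) give

$$\Delta\ge\rho\sqrt n-Cn^{1/4}\big(1+\Delta/\sqrt n\big).$$

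Thus $\Delta\ge\rho\sqrt n/2$ for large $n$. Since $\Delta\ge0$ on every path, $\mathbb E\Delta\ge\kappa\rho\sqrt n/2$. ∎

## Appendix D. Proof of Theorem 3

Throughout, $n$ is large.

**Step 1: realizing counter values.** Suppose that nonnegative real counter values satisfy all rows. Assign all increments to requests of type $(1,\dots,1)$, and let every other request be idle. By (7) with $R=0$, this gives a vector $\phi$ with $g(\phi)\le b$ and revenue $36n-\Gamma$, provided there are enough requests of that type.

There are $J+5$ splits. In all assignments below, each split has $z+z'\le\nu$, and the main counters sum to $|S_0|+\|S\|+O(U)$. By the choice of $\epsilon$, there are enough requests on an event $\mathcal T$ of probability at least $1-Ce^{-\kappa n}$.

**Step 2: the excess cost.** Consider any feasible solution, and put $\tau=1+4R$. By (7), every row holds up to an additive $\tau$. Since $\tau\le\tau^2$, Minkowski's inequality shows that each split satisfies

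$$\sqrt{(f'')^+}\le\sqrt{(f+\tau)^2+(f'+\tau)^2+\tau^2}\le\sqrt{f^2+f'^2}+2\tau.\tag{12}$$

Define

$$\Gamma_0=U+\sqrt U+|S_0|+\|S\|,\qquad \mathcal E=\Gamma+9\tau-\Gamma_0 .$$

The revenue is then $36n+9-\Gamma_0-\mathcal E$, and

$$\mathcal E=\tau+(\sigma-U+2\tau)+(h_0-|S_0|+\tau)+(h-\|S\|+\tau)+(\rho_1+\rho_2-\sqrt U+4\tau).$$

The first three brackets are nonnegative by (a) and (12). The last is at least $\frac12\min(\rho_1,\rho_2)$, because

$$\rho_1+\rho_2-\tfrac12\min(\rho_1,\rho_2)\ge\sqrt{\rho_1^2+\rho_2^2}\ge\sqrt\sigma-2\tau\ge\sqrt U-4\tau .$$

Consequently,

$$1\le\tau\le\mathcal E,\quad \sigma\le U+\mathcal E,\quad h_0\le|S_0|+\mathcal E,\quad h\le\|S\|+\mathcal E,\quad \min(\rho_1,\rho_2)\le2\mathcal E.\tag{13}$$

In particular, $\hat R_n\le36n+9-\Gamma_0$.

**Step 3: if $w_0\ge U/4$ and $\|S\|\le W/32$, then $\mathcal E>\ell/100$.** Suppose instead that $\mathcal E\le\ell/100$. Then also $\mathcal E\le\sqrt U/100$. Put $\theta_i=4w_i/U$.

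Consider a split in (d) with $w_i\ge4\mathcal E$. Its second row gives

$$0\le\sqrt{z'}\le U-w_i+2\mathcal E\le U-w_i/2,$$

so $z'\le U^2-Uw_i/2$. Its third row then gives $z\ge Uw_i/2-\mathcal E$. Since $\sqrt{Uw_i}\ge16\mathcal E$, its first row gives

$$w_{i+1}\ge\sqrt{Uw_i/2}-2\mathcal E\ge\tfrac12\sqrt{Uw_i}.$$

We have shown that, for each split in (d),

$$w_i\ge4\mathcal E\quad\Longrightarrow\quad \theta_{i+1}\ge\sqrt{\theta_i}\ \text{ and }\ w_{i+1}\ge4\mathcal E.\tag{14}$$

By (c) and (12), $w_1\ge\sqrt U/2-2\mathcal E\ge\sqrt U/4\ge4\mathcal E$. Thus $\theta_1\ge U^{-1/2}$, and iterating (14) gives $w_q\ge\ell^2/4$.

Next put $Y=w_q+w_{2q+1}\ge\ell^2/4$ and $\vartheta=\sqrt Y/U$. Again by (c) and (12), $w_{q+1}\ge\sqrt Y-2\mathcal E\ge\sqrt Y/4\ge4\mathcal E$, so $\theta_{q+1}\ge\vartheta$. Applying (14) $q$ times gives

$$4U\vartheta^2=4Y/U\ge\theta_{2q+1}\ge\vartheta^{2^{-q}}.$$

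Since $\beta_{q+1}=1/(2-2^{-q})$, this means $\vartheta\ge(4U)^{-\beta_{q+1}}$. Iterating (14) from $q+1$ to $J$ gives $\theta_J\ge(4U)^{-\beta_J}$, and hence $w_J\ge W/16$.

The last two splits in (e), together with (6), (12) and (13), now give

$$\rho_1\ge\sqrt{W/32-\mathcal E}-2\mathcal E>2\mathcal E,\qquad \rho_2\ge\ell/2-2\mathcal E>2\mathcal E.$$

This contradicts (13).

**Step 4: the lower bound.** Fix a feasible policy, and let $z,z'$ be the counters of split (b). At time $t_0=n-\lfloor\nu/4\rfloor$, put $\chi=1$ if $z\ge z'$, and $\chi=-1$ otherwise. Let

$$\mathcal A=\{\chi S_0\ge U,\ \|S\|\le W/32\}.$$

The $r+1$ walks are independent. By the local limit theorem, $\mathbb P(\|S\|\le W/32)\ge\kappa(W/U)^r$. Independently, with probability at least $3/4$, the zeroth walk has absolute value at most $2\sqrt n$ at time $t_0$.

The later increments of the zeroth walk are independent of both events and of $\chi$. By the central limit theorem, their sum exceeds $2\sqrt n+U$ in direction $\chi$ with probability bounded below. Hence $\mathbb P(\mathcal A)\ge\kappa(W/U)^r$.

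We claim that $\mathcal E>\ell/100$ on $\mathcal A$. Suppose not. The final counters satisfy $z+z'\ge\nu-\mathcal E$, so at time $t_0$ the larger one was at least $\nu/4$. Counters never decrease, so its row and (13) give

$$U/2\le w_0+h_0-\chi S_0+\tau\le w_0+2\mathcal E .$$

Thus $w_0\ge U/4$, which contradicts Step 3.

On $\mathcal A\cap\mathcal T$, an offline solution can take

$$\sigma=U,\quad h_0=|S_0|,\quad h=\|S\|,\quad (\rho_1,\rho_2)=(\sqrt U,0),\quad w_0=\dots=w_J=0.$$

All rows can then be satisfied. In (b), the whole variance $\nu$ goes to the side with headroom $2|S_0|\ge U$. The cost is $\Gamma_0$, so after rounding down, $\hat R_n\ge36n-\Gamma_0-C$.

The policy therefore loses at least $\ell/100-C$ on $\mathcal A\cap\mathcal T$, and its loss is never negative. By (6), $\mathrm{Reg}_n\ge\kappa\,\ell\,(W/U)^r=\Omega(n^\alpha)$.

**Step 5: the upper bound.** We specify a target for Lemma 2. Take

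$$\sigma=U,\qquad h_0=|S_0|,\qquad h=\|S\|,\qquad w_i=2U^{1-\beta_i}.$$

In the splits of (a)–(c), put $z=f''$ and $z'=0$. These rows hold because $w_0\ge U$, $w_1^2\ge w_0$, and

$$w_{q+1}^2=4U^{1-\beta_{2q+1}}\ge w_q+w_{2q+1}.$$

In (d), put $z'=(U-w_i)^2$ and $z=\nu-z'$. These rows hold because $w_i\le U$ and $z\le2Uw_i=w_{i+1}^2$.

For (e), let $t_1=n-\lceil K\sqrt n\rceil$, with a constant $K$ chosen below. Raise an *alarm* if each of the walks $1,\dots,r$ has absolute value at most $3W$ at time $t_1$. This has probability $O((W/U)^r)$.

- With an alarm, take $(\rho_1,\rho_2)=(\sqrt U,\sqrt2\,\ell)$. Give the three splits the values $(z,z')=(U,0),\ (2W,0),\ (2\ell^2,0)$. All rows hold.
- Without an alarm, take $(\rho_1,\rho_2)=(0,\sqrt U)$ and the values $(0,U),\ (0,0),\ (2\ell^2,0)$. All rows hold unless $\|S\|<2W$.

The exception requires a walk to move by more than $W\ge U^{2/3}$ in $O(\sqrt n)$ steps. By Hoeffding's inequality, this has probability at most $Ce^{-\kappa n^{1/6}}$.

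On $\mathcal T$, let $\phi$ realize these values as in Step 1. Off $\mathcal T$, let it reject every request. Then

$$\mathbb E|(g(\phi)-b)^+|=O(1),\qquad \mathbb E\,c^\top\phi\ge36n-\mathbb E\Gamma_0-C\ell(W/U)^r-C.$$

Define $\phi_t$ by the formula that gives $\phi$ on $\mathcal T$, with $N$ replaced by $N_t+(n-t)\lambda$, and assuming no alarm when $t<t_1$. The two alternatives differ by $O(U)$. Apart from this choice, the formula is Lipschitz in $N$. So on $\mathcal T$,

$$|\phi_t-\phi|\le C|N-N_t-(n-t)\lambda|+CU\,\mathbf 1\{t<t_1\},$$

with $C$ independent of $K$. For $K$ large, the second term is at most $\delta_0(n-t)/2$, and Hoeffding's inequality gives (4). Lemma 2, Step 2 and (6) yield $\mathrm{Reg}_n=O(n^\alpha)$.

**The case $\alpha=1/4$.** Take $r=J=0$ in the definition of $\epsilon$, and use the main counters $h_0,w_0,\rho$. Impose only $\pm S_0\le h_0$, split (b), and $[\rho,0;w_0]$. Define revenues and resources as before, with $\Gamma=h_0+\rho$ and $\Gamma_0=|S_0|$. Then $\tau\le\mathcal E$, $\rho\le\mathcal E$ and $h_0\le|S_0|+\mathcal E$.

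The event $\{\chi S_0\ge U\}$ has probability bounded below. On it, $\mathcal E\le\sqrt U/100$ would give $w_0\ge U/4$ as in Step 4. Then (12) would give $\rho\ge\sqrt U/2-2\mathcal E>\mathcal E$, which is impossible. On the same event, the offline solution can take $w_0=\rho=0$. Hence $\mathrm{Reg}_n=\Omega(\sqrt U)$.

Tracking the target $h_0=|S_0|$, $w_0=U$, $\rho=\sqrt U$ as in Step 5 gives $\mathrm{Reg}_n=O(\sqrt U)$. Since $\sqrt U=(\epsilon n)^{1/4}$, the proof is complete. ∎
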